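\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\tK}{\widetilde{\mathsf{K}}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\dL}{\mathsf{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tve}{\tilde\varepsilon_{1-\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bary}{bar}

\title{Error Estimation for Dependent Random Fourier Features}
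\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast versions of Random Fourier Features (RFF) build many features from a single Gaussian vector, which makes the features dependent. Yao, Erichson and Lopes (2023) proved that the bootstrap correctly estimates the entrywise error of RFF when the features are independent, and left the dependent case open. This paper extends their theorem to features that share a Gaussian vector. There are three results. (1) Their algorithm remains valid under an explicit measure of weak dependence. (2) For a full Fastfood block, its coverage probability can be arbitrarily close to zero. (3) A quadratic correction repairs it. With $s$ Fastfood, circulant or Toeplitz features in dimension $d$, and $N$ bootstrap iterations, the corrected method has coverage error at most $(N+1)^{-1}+(s^{-1/2}+d^{-1})\,\mathrm{polylog}(nsd)$. This holds for every set of $n$ points, regardless of its diameter, and even when all the features lie in one dependent block.
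\end{abstract}

\section{INTRODUCTION}

Random Fourier Features (RFF) make kernel methods cheaper by replacing an $n\times n$ kernel matrix with an average of $s$ random matrices of rank one \citep{RR}. When the data dimension $d$ is large, generating the features is itself costly. A standard remedy is a structured transform that recycles $\mathcal O(d)$ Gaussian variables into a block of $d$ features \citep{LSS,CS}.

Whichever transform is used, one would like to know how accurate the resulting approximation is. \citet{YEL} proposed to estimate the error by resampling the features $N$ times. Their main theorem shows that, in the entrywise norm, the estimate has coverage error
\begin{equation}\label{eq:old}
\mathcal O\big((\log(N)/N)^{1/2}+(\log(sn)^5/s)^{1/4}\big)
\end{equation}
for all point sets and all shift-invariant kernels, provided that the features are independent. They name the two structured constructions above as falling outside the theorem, and leave them for future work.

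The central limit theorem behind \eqref{eq:old} has since been sharpened from $s^{-1/4}$ to nearly $s^{-1/2}$ \citep{LM,CCKK26}. These advances concern independent summands. A structured transform with $s\le d$ consists of a single block, so it cannot be reduced to that case by grouping features.

\textbf{Contributions.} We remove the independence hypothesis for features that share a Gaussian vector.
\begin{enumerate}
\item We bound the coverage error of the original algorithm by $(N+1)^{-1}$ plus a term of order nearly $s^{-1/2}$, plus a sum of squared correlations between features (Theorem~\ref{thm:main}(a)).
\item We give a corrected algorithm for which only fourth powers of the correlations matter (Theorem~\ref{thm:main}(b)). For Fastfood, circulant and Toeplitz features, it attains the near $s^{-1/2}$ rate for all $s\le d^2$ (Corollary~\ref{cor:fast}).
\item We show that a correction is necessary, since the original theorem is false for Fastfood with $s=d$ (Theorem~\ref{thm:fail}).
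\end{enumerate}

\subsection{Preliminaries on kernels and dependent RFF}\label{sec:prelim}

\textbf{Random features.} Let $g\sim\N(0,I_m)$, which we call the \emph{seed}, and let $A_1,\dots,A_s\in\R^{d\times m}$ be fixed matrices with $A_iA_i^\top=I_d$. The vectors $\xi_i=A_ig$ are standard Gaussian, but dependent in general. This is the $\mathcal P$-model of \citet{CS}, under their condition for unbiasedness.

Let $(V_i,R_i)$ be i.i.d.\ in $\R^d\times[0,\infty)$, with $(-V_1,R_1)$ distributed as $(V_1,R_1)$, and let $U_i$ be i.i.d.\ uniform on $[0,2\pi]$. These two sequences and $g$ are independent. The frequencies and features are
\[
W_i=V_i+R_i\xi_i,\qquad Z_i(x)=\sqrt2\cos(\ip{x}{W_i}+U_i),\qquad i=1,\dots,s.
\]

\textbf{Kernels.} The kernel being approximated is $k(x,x')=\E\cos\ip{x-x'}{W_1}$. The choice $R_i=0$ gives ordinary RFF for any continuous shift-invariant kernel with $k(0,0)=1$, which is the setting of \citet{YEL}. The choice $V_i=0$ gives structured features for all scale mixtures $\E\exp(-R_1^2|x-x'|^2/2)$, including the Gaussian, Mat\'ern and rational quadratic kernels.

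\subsection{Formalizing the error estimation problem}

Fix $x_1,\dots,x_n\in\R^d$ with kernel matrix $\K$. Let $\Z\in\R^{n\times s}$ have $i$th column $s^{-1/2}(Z_i(x_1),\dots,Z_i(x_n))$, so that $\tK=\Z\Z^\top$ has mean $\K$. Given $\alpha\in(0,1)$, we seek a number $\tve$, computed without access to $\K$, whose \emph{coverage error}
\[
\mathrm{CE}=\Big|\P\big(\|\tK-\K\|_\infty\le\tve\big)-(1-\alpha)\Big|
\]
is small. Here $\|\cdot\|_\infty$ is the largest absolute entry.

\subsection{Related work}

For structured features, \citet{LSS} and \citet{CS} prove unbiasedness together with variance, moment and tail bounds, and they observe that structure can add variance. See \citet{MSW} for recent tail bounds and further references. Such results bound the error, whereas a coverage guarantee requires its distribution. We are not aware of an earlier coverage guarantee for these features.

The rate \eqref{eq:old} rests on \citet{CCKK22}. For independent summands with unrestricted covariance, \citet{GZ} obtained a near $s^{-1/3}$ rate. \citet{LM} and \citet{CCKK26} then reached nearly $s^{-1/2}$, and the former also treat the multiplier bootstrap. The improved exponent in the independent case is due to these works, and we use the last one for the conditionally independent parts of our problem. Martingale limit theorems over rectangles with singular covariance are studied by \citet{SS}.

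The part of the error driven by the seed needs a different argument, which borrows several ideas. The role of Hermite rank goes back to \citet{BM}. Normal approximation by martingale embedding follows \citet{EMZ}, and the use of second derivatives to control a random covariance follows \citet{Cha}. The decomposition of space by nearest faces of a polyhedron is used by \citet{Naz}. Derivatives of Gaussian facet measures are central in \citet{GZ} and \citet{LM}, who bound sums over all facets. Our main tool (Lemma~\ref{lem:row}) is a bound for each facet relative to its own measure, which involves only sparse linear combinations of coordinates.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_q=(\E|X|^q)^{1/q}$. The entrywise product is $\circ$, and $\Pj_E$ is the orthogonal projection onto a subspace $E$. Inequalities between vectors are coordinatewise. The letter $C$ denotes absolute constants.

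\section{METHOD}

Resampling columns treats the features as independent, and so it misses the covariances between them. To see which covariances matter, expand $\E[Z_i(x)Z_i(x')\,|\,g]$ in Hermite polynomials of $\ip{\hat z}{\xi_i}$, where $\hat z=(x-x')/|x-x'|$, with $\hat z=0$ if $x=x'$. Only even degrees occur. In a fast transform, each feature has correlations of order $d^{-1/2}$ with up to $d$ others. Their squares add up to a constant, but their fourth powers add up to about $1/d$. This suggests removing the quadratic term from the resampling and simulating it separately.

Let $Y_i$ and $Q_i$ be the $n\times n$ matrices whose entries at a pair of data points $(x,x')$ are
\[
Y_i(x,x')=Z_i(x)Z_i(x'),\qquad Q_i(x,x')=\ip{\hat z}{A_ig}^2-|\hat z|^2.
\]
Put $\bar Q=\frac1s\sum_iQ_i$, and estimate the quadratic coefficients by $\hat c=\frac1{2s}\sum_iY_i\circ Q_i$.

\medskip
\noindent\textbf{Algorithm 1. (Error estimation for dependent RFF)}
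\smallskip\hrule\smallskip
\noindent\textbf{Input:} $N\ge1$, $\alpha\in(0,1)$, the data, the matrix $\Z$, the seed $g$, and $A_1,\dots,A_s$.

\noindent\textbf{For} $j=1,\dots,N$, independently:
\begin{itemize}
\item Sample $s$ indices with replacement from $\{1,\dots,s\}$. Let $\Z^\star$ consist of the corresponding columns of $\Z$, and let $\bar Q^\star$ be the average of the corresponding $Q_i$.
\item Draw $g'\sim\N(0,I_m)$, and let $\bar Q'$ be $\bar Q$ computed with $g'$ in place of $g$.
\item Set $\ve_j^\star=\big\|\Z^\star(\Z^\star)^\top-\Z\Z^\top+\hat c\circ\big(\bar Q'-(\bar Q^\star-\bar Q)\big)\big\|_\infty$.
\end{itemize}
\noindent\textbf{Return:} $\tve$, the $\lceil(1-\alpha)N\rceil$th smallest of $\ve_1^\star,\dots,\ve_N^\star$.
\smallskip\hrule\medskip

\textbf{Remarks.} We call this the \emph{corrected} bootstrap. Replacing $\hat c$ by $0$ gives the algorithm of \citet{YEL}, which we call the \emph{plain} bootstrap. Neither version evaluates the kernel or generates new features.

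\section{COMPUTATIONAL EFFICIENCY}

A plain iteration costs $\mathcal O(n^2s)$ when the entrywise norm is evaluated directly. The entries of $\bar Q$ are determined by the pairwise distances and the Gram matrix of the vectors $(\ip{x}{\xi_i})_{i\le s}$, and the same is true of $\bar Q^\star$ and $\bar Q'$. Hence, after a one-time cost of $\mathcal O(n^2(s+d))$, the correction adds two Gram products and one application of the transform to each iteration. For the transforms in Section~\ref{sec:ex}, this amounts to $\mathcal O(n^2s+n(s+d)\log d)$ operations. The iterations can still be run in parallel.

\section{THEORY}

\textbf{Assumptions.} We assume only the model of Section~\ref{sec:prelim}. Dependence is measured on small subspaces spanned by the data. Let $L=\log(3ns)$, and let $\mathcal E$ be the family of subspaces spanned by at most $L^3$ data points. For $E\in\mathcal E$, the largest correlation between $\Pj_E\xi_i$ and $\Pj_E\xi_{i'}$ is $\rho_{ii'}(E)=\|\Pj_EA_iA_{i'}^\top\Pj_E\|_{\rm op}$. Define
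\[
\Lambda=1\vee\max_{E\in\mathcal E}\Big\|\sum_{i=1}^sA_i^\top\Pj_EA_i\Big\|_{\rm op},
\qquad
\gamma_b=\max_{E\in\mathcal E}\max_{i}\sum_{i'\ne i}\rho_{ii'}(E)^b\quad(b=2,4).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $n,d,m,s,N\ge1$, all $\alpha\in(0,1)$, all point sets, and all features generated as in Section~\ref{sec:prelim}.
\begin{enumerate}
\item[(a)] The plain bootstrap satisfies
$\displaystyle \mathrm{CE}\le\frac1{N+1}+C(\Lambda L)^C\Big(\frac1{\sqrt s}+\gamma_2\Big)$.
\item[(b)] The corrected bootstrap satisfies
$\displaystyle \mathrm{CE}\le\frac1{N+1}+C(\Lambda L)^C\Big(\frac1{\sqrt s}+\gamma_4\Big)$.
\end{enumerate}
\end{theorem}

\textbf{Remarks.} For ordinary RFF, take $R_i=0$ and let the $A_i$ have orthogonal row spaces. Then $\Lambda=1$ and $\gamma_2=0$, so part (a) replaces \eqref{eq:old} by $(N+1)^{-1}+CL^Cs^{-1/2}$. The bounds do not involve the diameter of the data, the bandwidth, any moment of the frequencies, or any nondegeneracy of the covariance between entries.

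There are two limitations. First, we have not optimized the power of $L$, so for independent features with $\log n$ of the order of a power of $s$, the earlier results can be sharper. Second, the scales $R_i$ must be independent of the seed. This excludes orthogonal random features, as well as the normalization in \citet{LSS} that divides the Fastfood scaling matrix by $|g|$.

\section{EXAMPLES}\label{sec:ex}

Let $d\ge2$ be a power of two, which can be arranged by padding the data with zeros. Let $\mathsf H$ be the $d\times d$ Walsh--Hadamard matrix with entries $\pm1$. Let $\mathsf D_0,\mathsf D_1$ be diagonal matrices of random signs and $\Pi$ a uniform permutation matrix, all independent. A \emph{fast block} is one of the matrices
\[
d^{-1/2}\,\mathsf H\diag(g)\,\Pi\,\mathsf H\mathsf D_0\quad\text{(Fastfood)},
\qquad
d^{-1/2}\,\mathsf T(g)\,\mathsf D_1\mathsf H\mathsf D_0,
\]
where $\mathsf T(g)$ is a circulant or Toeplitz matrix whose free entries are i.i.d.\ standard Gaussian. Stack independent blocks, and let $\xi_1^\top,\dots,\xi_s^\top$ be the first $s$ rows. Given the signs and permutations, this is an instance of Section~\ref{sec:prelim}, with $\diag(R_i)$ as the scaling matrix. Probabilities in this section include the randomness of the signs and permutations.

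\begin{corollary}\label{cor:fast}
For fast blocks, the plain and corrected bootstraps satisfy, respectively,
\[
\mathrm{CE}\le\frac1{N+1}+C\log(3nsd)^C\Big(\frac1{\sqrt s}+\frac sd\Big)
\quad\text{and}\quad
\mathrm{CE}\le\frac1{N+1}+C\log(3nsd)^C\Big(\frac1{\sqrt s}+\frac1d\Big).
\]
\end{corollary}

Thus the plain bootstrap remains valid until $s$ is within a polylogarithmic factor of $d$. The next result shows that this range cannot be extended to $s=d$.

\begin{theorem}\label{thm:fail}
Consider the Gaussian kernel ($V_i=0$, $R_i=1$) and one Fastfood block with $s=d$. For any $\alpha,\delta\in(0,1)$, there is an $n$ with the following property. For every sufficiently large power of two $d$, there are orthonormal points $x_1,\dots,x_n\in\R^d$ at which the plain bootstrap satisfies $\P(\|\tK-\K\|_\infty\le\tve)\le\delta$ for all $N$.
\end{theorem}

\section{CONCLUSION}

Recycling a Gaussian vector can invalidate column resampling. For the standard fast transforms in high dimensions, the effect is confined to one quadratic term, and simulating that term restores coverage at nearly the $s^{-1/2}$ rate for $s\le d^2$. It remains open to treat seeds on the sphere or the orthogonal group, and to obtain a counterpart in the operator norm.

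\begin{thebibliography}{99}
\small
\bibitem[Breuer and Major(1983)]{BM} Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{Journal of Multivariate Analysis}, 13:425--441.
\bibitem[Chatterjee(2009)]{Cha} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields}, 143:1--40.
\bibitem[Chen et~al.(2015)]{CDP} Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280:643--689.
\bibitem[Chernozhukov et~al.(2017)]{CCK17} Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Detailed proof of Nazarov's inequality. \emph{arXiv:1711.10696}.
\bibitem[Chernozhukov et~al.(2022)]{CCKK22} Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{The Annals of Statistics}, 50:2562--2586.
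\bibitem[Chernozhukov et~al.(2026)]{CCKK26} Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. \emph{arXiv:2611.21474}, version of 12 December 2026.
\bibitem[Choromanski and Sindhwani(2016)]{CS} Choromanski, K. and Sindhwani, V. (2016). Recycling randomness with structure for sublinear time kernel expansions. In \emph{International Conference on Machine Learning}.
\bibitem[Eldan et~al.(2020)]{EMZ} Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. \emph{The Annals of Probability}, 48:2494--2524.
\bibitem[Gao and Zhang(2026)]{GZ} Gao, Z. and Zhang, W. (2026). Cubic-root Gaussian approximation under unrestricted covariance. \emph{arXiv:2608.30221}.
\bibitem[Hall(1986)]{Hall} Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. \emph{The Annals of Statistics}, 14:1453--1462.
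\bibitem[Le et~al.(2013)]{LSS} Le, Q., Sarl\'os, T., and Smola, A. (2013). Fastfood: Approximating kernel expansions in loglinear time. In \emph{International Conference on Machine Learning}.
\bibitem[Lopes and Masini(2026)]{LM} Lopes, M.~E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. \emph{arXiv:2611.17923}.
\bibitem[Mahabadi et~al.(2026)]{MSW} Mahabadi, S., Silwal, S., and Wagner, T. (2026). Random Fourier features in near-linear time. \emph{arXiv:2610.14751}.
\bibitem[Nazarov(2003)]{Naz} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, pages 169--187. Springer.
\bibitem[Rahimi and Recht(2007)]{RR} Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems}.
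\bibitem[Su and Sun(2026)]{SS} Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. \emph{arXiv:2611.27929}.
\bibitem[Yao et~al.(2023)]{YEL} Yao, J., Erichson, N.~B., and Lopes, M.~E. (2023). Error estimation for random Fourier features. In \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:2302.11174.
\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}
Appendices~\ref{app:main}, \ref{app:fast} and \ref{app:fail} prove Theorem~\ref{thm:main}, Corollary~\ref{cor:fast} and Theorem~\ref{thm:fail}, respectively.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Conventions.} Write $a\lesssim b$ for $a\le C(\Lambda L)^Cb$. Since $s\le e^L$ and $\gamma_4\le\gamma_2$, we may assume that $L$ exceeds any given absolute constant and that $\gamma_4\le1/16$, as the theorem is trivial otherwise. Then
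\begin{equation}\label{eq:red}
\rho_{ii'}(E)\le\tfrac12\quad(i\ne i'),\qquad \gamma_2\le\Lambda L^3\lesssim1,
\end{equation}
where the second bound follows from $\sum_{i'}\|\Pj_EA_iA_{i'}^\top\Pj_E\|_F^2\le\Lambda\dim E$. Set
\[
p=2n^2\le e^{2L},\qquad \ell=40L,\qquad r=\lceil(50\ell)^2\rceil,\qquad q=L^4,\qquad q'=2qL.
\]
``With high probability'' means with probability at least $1-C/s$. By Markov's inequality, if at most $ps$ variables have $L^q$ norm at most $b$, then with high probability they are all at most $eb$. The letter $\zeta$ denotes an independent standard Gaussian variable or vector, and $\mu$ is standard Gaussian measure on the space at hand.

An index $j\le p$ labels a pair of data points $(x,x')$ and a sign. Put $z_j=x-x'$, $Y_{ij}=\pm Y_i(x,x')$ and $Q_{ij}=Q_i(x,x')$. From now on $Y_i$, $Q_i$ and $\hat c$ are vectors in $\R^p$. Then
\[
\sqrt s\,\|\tK-\K\|_\infty=\max_jT_j,\qquad T=s^{-1/2}\textstyle\sum_i(Y_i-\E Y_1).
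\]

Call $a\in\R^p$ \emph{sparse} if it has at most $r+1$ nonzero entries. Whenever an index $j$ and a sparse $a$ are fixed, $E$ denotes the span of the data points occurring in $j$ and in the support of $a$. Since $2(r+2)\le L^3$, we have $E\in\mathcal E$. For $\Sigma\succ0$, define
\[
[\theta]_\Sigma=\sup\{|\ip\theta a|: a\text{ sparse},\ a^\top\Sigma a\le1\}.
\]
Taking a $1/2$-net for each support, and using $(5p)^{r+1}\le e^q$, gives for any random vector $\theta$
\begin{equation}\label{eq:net}
\big\|[\theta]_\Sigma\big\|_q\le2e\sup\{\|\ip\theta a\|_q: a\text{ sparse},\ a^\top\Sigma a\le1\}.
\end{equation}

The L\'evy distance $\dL(X,X')$ is the infimum of all $\epsilon>0$ such that $\P(X\le x)\le\P(X'\le x+\epsilon\mathbf1)+\epsilon$ for all $x\in\R^p$, and likewise with $X,X'$ exchanged. It obeys the triangle inequality, and it does not increase when an independent vector is added to both arguments. It is at most $\epsilon$ if $\P(\|X-X'\|_\infty>\epsilon)\le\epsilon$.

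\textbf{Background results.} Besides textbook facts, we use the following.
\begin{enumerate}
\item[(F1)] \citep[Theorem 1, after rescaling coordinates]{CCKK26} Let $X$ be a sum of independent centered vectors in $\R^p$ with entries bounded by $\delta$, and suppose $\var(X_j)\ge1/4$ for all $j$. Then $X$ and $\N(0,\cov X)$ assign probabilities to each rectangle that differ by at most $C\delta\log(ep)^{3/2}$.
\item[(F2)] \citep{Naz,CCK17} If $G$ is a centered Gaussian vector in $\R^p$ with variances at least $1/2$, then $\P(G\le x+\epsilon\mathbf1)-\P(G\le x)\le C\epsilon\sqrt{\log(ep)}$.
\item[(F3)] \citep[Theorem 1]{CDP} If standard Gaussian vectors $X_1,\dots,X_s$ are jointly Gaussian with joint covariance $\preceq\Lambda I$, then $\E\prod_if_i(X_i)\le\prod_i\|f_i(X_i)\|_\Lambda$ for measurable $f_i\ge0$.
\item[(F4)] (Mehler's formula) Let a scalar $X$ and a vector $X'$ be centered and jointly Gaussian, with $\var(\E[X|X'])\le\rho^2\var X$. If $f(X)$ is orthogonal to all polynomials in $X$ of degree less than $b$, then $|\E f(X)\varphi(X')|\le\rho^b\|f(X)\|_2\|\varphi(X')\|_2$.
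\end{enumerate}

Lemmas~\ref{lem:bary}--\ref{lem:mart} give a Gaussian comparison in terms of $[\,\cdot\,]_\Sigma$. Lemmas~\ref{lem:avg}--\ref{lem:boot} apply it to the error and to the bootstrap.

\subsection{A comparison inequality}

Write $\bary\cK=\E[\zeta\,|\,\zeta\in\cK]$.

\begin{lemma}\label{lem:bary}
Let $\cK=\{y:\ip{v_l}y\le b_l\text{ for all }l\}$ have at most $p$ constraints, with linearly independent normals $v_l$, and suppose $\mu(\cK)\ge e^{-\ell}$. Let $E_S=\operatorname{span}\{v_l:l\in S\}$. If $|\vartheta|\le e^\ell$, and $|\Pj_{E_S}\vartheta|\le1$ whenever $|S|\le r$, then $|\ip\vartheta{\bary\cK}|\le C\ell^{5/2}$.
\end{lemma}

\begin{proof}
Let $\cK_t=\cK+t\vartheta$ and $D(t)=\E\operatorname{dist}(\zeta,\cK_t)$. For fixed $t$, each point $y$ is its nearest point in $\cK_t$ plus a vector $u(y)$. This vector is a combination, with positive coefficients, of the $v_l$ with $l$ in a unique set $S(y)$. The region $\{y:S(y)=S\}$ equals $a_S+\mathcal F_S+\mathcal C_S$. Here $\mathcal C_S\subset E_S$ is the cone of such combinations, and $a_S+\mathcal F_S$ is the face on which the constraints in $S$ are tight, with $a_S\in E_S$ and $\mathcal F_S\subset E_S^\perp$.

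\emph{Step 1: few constraints are active.} We claim that if $D(t)\le5\sqrt\ell$, then outside a set of measure $3e^{-\ell}$,
\begin{equation}\label{eq:good}
|u(y)|\le7\sqrt\ell,\qquad |\Pj_{E_S}y|\le4\sqrt{|S|\ell}\ \text{ for all }S,\qquad |S(y)|\le r.
\end{equation}
By Gaussian concentration, the first condition fails with probability at most $e^{-2\ell}$, and the second with probability at most $\sum_{b\ge1}p^be^{-9b\ell/2}\le e^{-\ell}$. Let $\mathcal B$ be the set where only the third fails. The map $y\mapsto y+u(y)$ sends each region bijectively to itself, with Jacobian $2^{|S|}$. On $\mathcal B$, it increases $|y|^2/2$ by $\ip yu+|u|^2/2\le28\ell\sqrt{|S|}+25\ell$. For $|S|>r$, this is at most $|S|\log2-\ell$. Hence the image of $\mathcal B$ has measure at least $e^\ell\mu(\mathcal B)$, and so $\mu(\mathcal B)\le e^{-\ell}$.

\emph{Step 2: translation changes the distance slowly.} Concentration gives $\mu(\cK)\le e^{-D(0)^2/2}$, so $D(0)\le\sqrt{2\ell}$. The function $D$ is Lipschitz, and as long as $D(t)\le5\sqrt\ell$, Step 1 gives
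\[
|D'(t)|\le\E|\Pj_{E_{S(\zeta)}}\vartheta|\le1+3e^{-\ell}|\vartheta|\le4.
\]
Therefore $D(t)\le5\sqrt\ell$ at $t=\sqrt\ell/2$. Fix this $t$.

\emph{Step 3: from distance to measure.} By \eqref{eq:good} and the pigeonhole principle, there is an $S$ with
\[
|S|\le r,\qquad |a_S|\le4\sqrt{r\ell}+7\sqrt\ell,\qquad \mu(\mathcal F_S)\ge\tfrac12(p+1)^{-r}.
\]
For $y\in E_S$, let $\cK^y=\{w\in E_S^\perp:y+w\in\cK\}$. As $\cK_{t/2}=\frac12\cK+\frac12\cK_t$, the section of $\cK_{t/2}$ over $(y+a_S)/2$ contains $(\cK^y+\mathcal F_S)/2$. By log-concavity, its measure is at least $\mu(\cK^y)\mu(\mathcal F_S)$. Integrating over $y$, and using $|(y+a_S)/2|^2\le|y|^2+|a_S|^2$, yields
\[
\mu(\cK_{t/2})\ge2^{-r}e^{-|a_S|^2/2}\mu(\mathcal F_S)\mu(\cK)\ge e^{-C\ell^3}\mu(\cK).
\]
The function $t'\mapsto\log\mu(\cK_{t'})$ is concave, with derivative $-\ip\vartheta{\bary\cK}$ at $0$. Thus $\ip\vartheta{\bary\cK}\le C\ell^{5/2}$. The same argument applies to $-\vartheta$.
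\end{proof}

\begin{lemma}\label{lem:row}
Let $\Psi$ be the distribution function of $\N(0,\Sigma)$ on $\R^p$, where $e^{-5L}I\preceq\Sigma\preceq e^{5L}I$. There is an absolute constant $C_1$ such that, for all $x,\theta\in\R^p$ and all $j$,
\[
\Big|\sum_l\theta_l\,\partial_{jl}\Psi(x)\Big|\le C_1L^{5/2}\,[\theta]_\Sigma\,\big(\partial_j\Psi(x)+e^{-10L}\big).
\]
\end{lemma}

\begin{proof}
Assume $[\theta]_\Sigma=1$. Let $v_l$ be the columns of $\Sigma^{1/2}$, and let $\vartheta=\Sigma^{-1/2}\theta$. Then $\ip{v_l}\vartheta=\theta_l$, and $|\Pj_{E_S}\vartheta|\le1$ for $|S|\le r+1$. Also $|\theta_l|\le\Sigma_{ll}^{1/2}$, so $|\vartheta|\le e^{5L}\sqrt p\le e^{6L}$.

We have $\Psi(x)=\mu\{y:\ip{v_l}y\le x_l\text{ for all }l\}$. The $j$th facet of this polyhedron is $y_0+\cK$, with $y_0$ parallel to $v_j$ and $\cK\subset v_j^\perp$. The derivative $\partial_j\Psi(x)$ is $|v_j|^{-1}$ times the integral of the Gaussian density over the facet:
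\[
\partial_j\Psi(x)=\frac{w}{\sqrt{2\pi}\,|v_j|},\qquad w=e^{-|y_0|^2/2}\mu(\cK).
\]
Replacing $x$ by $x+t\theta$ translates the facet by $t\vartheta$, and so
\begin{equation}\label{eq:facet}
\sum_l\theta_l\,\partial_{jl}\Psi(x)=-\partial_j\Psi(x)\,\ip\vartheta{y_0+\bary\cK}.
\end{equation}
Suppose $w\ge e^{-\ell}$. Then $|\ip\vartheta{y_0}|\le|y_0|\le\sqrt{2\ell}$. The normals of $\cK$ are the projections of $v_l$, $l\ne j$, onto $v_j^\perp$, so Lemma~\ref{lem:bary} applies in $v_j^\perp$ to the projection of $\vartheta$. This gives the claim.

Suppose $w<e^{-\ell}$. Jensen's inequality gives $|\bary\cK|^2\le2\log(1/\mu(\cK))$. Hence \eqref{eq:facet} is bounded in absolute value by $e^{5L/2}e^{6L}w\sqrt{2\log(1/w)}\le e^{9L}\sqrt w\le e^{-10L}$.
\end{proof}

Because Lemma~\ref{lem:row} is relative to $\partial_j\Psi$, an error in row $j$ of a covariance can be absorbed by moving the $j$th threshold. In the next lemma, this lets us integrate over time \emph{before} maximizing over $j$, which is why the diameter of the data never appears.

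\begin{lemma}\label{lem:mart}
Let $(M_t)_{0\le t\le1}$ be a continuous square-integrable martingale in $\R^p$ with $M_0=0$ and $d\langle M\rangle_t=\hat\Gamma_t\,dt$. Let $\Gamma_t\succeq0$ be deterministic, suppose $\Omega=\int_0^1\Gamma_t\,dt$ has diagonal entries at most $e^{2L}$, and put $\Sigma_t=I/s+\int_t^1\Gamma_u\,du$. Assume that for each $t\in(0,1)$ there is a random matrix $\Delta_t$, with rows $\Delta_{t,j}$, such that
\[
\hat\Gamma_t-\Gamma_t=\Delta_t+\Delta_t^\top,\qquad \big\|[\Delta_{t,j}]_{\Sigma_t}\big\|_q\le\beta_j(t),\qquad\text{where }\max_j\int_0^1\beta_j(t)\,dt\le\beta.
\]
Then $\dL(M_1,\N(0,\Omega))\lesssim\beta+s^{-1/2}$. In particular, for any $\Omega'\succeq0$,
\begin{equation}\label{eq:comp}
\dL\big(\N(0,\Omega'),\N(0,\Omega)\big)\lesssim\max_j[(\Omega'-\Omega)_j]_{\Omega+I/s}+s^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi_t$ be the distribution function of $\N(0,\Sigma_t)$. It has bounded spatial derivatives, satisfies $0\le\partial_j\Psi_t\le\sqrt s$, and solves $\partial_t\Psi_t=-\frac12\tr(\Gamma_t\nabla^2\Psi_t)$. Put $\eta_j=[\Delta_{t,j}]_{\Sigma_t}$ and $y_j(t)=eC_1L^{5/2}\int_t^1\beta_j$. By It\^o's formula and Lemma~\ref{lem:row}, for almost every $t$,
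\begin{align*}
\frac d{dt}\E\Psi_t(x+y(t)-M_t)
&=\sum_j\E\Big[\sum_l\Delta_{t,jl}\,\partial_{jl}\Psi_t-eC_1L^{5/2}\beta_j(t)\,\partial_j\Psi_t\Big]\\
&\le C_1L^{5/2}\sum_j\E\big[\sqrt s\,(\eta_j-e\beta_j(t))_++e^{-10L}\eta_j\big].
\end{align*}
Now $\E(\eta_j-e\beta_j(t))_+\le e^{1-q}\beta_j(t)$, and $p(\sqrt s\,e^{1-q}+e^{-10L})\le1$. Integrating gives
\[
\P(M_1+s^{-1/2}\zeta\le x)\le\Psi_0(x+y(0))+C_1L^{5/2}\beta.
\]
Using $-y(t)$ gives the matching lower bound. We have $\|y(0)\|_\infty\lesssim\beta$, and removing the noise $s^{-1/2}\zeta$ from both sides changes $\dL$ by at most $C\sqrt{L/s}$. This proves the first claim.

For \eqref{eq:comp}, let $M$ be a Brownian motion with covariance $\Omega'$, and take $\Gamma_t=\Omega$. Since $\Sigma_t\succeq(1-t)(\Omega+I/s)$, we may take $\beta_j(t)=(1-t)^{-1/2}[(\Omega'-\Omega)_j]_{\Omega+I/s}$.
\end{proof}

\subsection{Gaussian approximation of the error}

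\begin{lemma}\label{lem:avg}
Let $E\in\mathcal E$, and let $\chi_i,\psi_i$ be the values of two fixed real functions at $(\Pj_E\xi_i,V_i,R_i,U_i)$. If $\|\chi_1\|_{q'}\lesssim1$, $\|\psi_1\|_2\lesssim1$ and $\|\psi_1\|_{q'}\lesssim\sqrt s$, then
\[
\Big\|\frac1s\sum_i\chi_i\psi_i-\E\chi_1\psi_1\Big\|_q\lesssim s^{-1/2}.
\]
\end{lemma}

\begin{proof}
After rescaling, the hypotheses hold with $\le$. Let $X_i=\chi_i\psi_i1\{|\chi_i|\le e,\ |\psi_i|\le e\sqrt s\}$. By H\"older's and Markov's inequalities,
\[
\|\chi_i\psi_i-X_i\|_q\le\sqrt s\,(2e^{-q'})^{1/(2q)}\le2s^{-1/2}.
\]
Also $|X_i|\le e^2\sqrt s$ and $\|X_i\|_2\le e$. Take $\lambda=\pm1/(\Lambda\sqrt s)$. Conditioning on $g$, and then applying (F3) and Jensen's inequality, we get
\[
\E e^{\lambda\sum_i(X_i-\E X_i)}\le\big(\E e^{\Lambda\lambda(X_1-\E X_1)}\big)^{s/\Lambda}\le(1+C/s)^{s}\le C.
\]
Hence $\|\sum_i(X_i-\E X_i)\|_q\le Cq\Lambda\sqrt s$.
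\end{proof}

We now decompose $T$. For the pair $(x,x')$ labelled by $j$,
\begin{equation}\label{eq:Y}
\pm Y_{ij}=\cos\ip{W_i}{z_j}+\cos(\ip{W_i}{x+x'}+2U_i).
\end{equation}
Let $\lambda_j=R_1|z_j|$ and $\nu_j=\pm\cos\ip{V_1}{z_j}$. By the symmetry of $V_1$, we have $\E[Y_{ij}|g]=f_j(\ip{\hat z_j}{\xi_i})$, where $f_j(y)=\E[\nu_j\cos(\lambda_jy)]$. Define
\[
c_j=\tfrac12\E[Y_{1j}Q_{1j}]=-\tfrac12\E\big[\nu_j\lambda_j^2e^{-\lambda_j^2/2}\big],\qquad h_j(y)=f_j(y)-\E Y_{1j}-c_j(y^2-1).
\]
Then $|c_j|\le1/2$. The function $h_j$ is even, so its Hermite expansion has no terms of degree less than $4$. If $z_j=0$, then $c_j$ and $h_j$ vanish. We have $T=T^\circ+T^h+T^Q$, where
\[
T^\circ=\frac1{\sqrt s}\sum_i(Y_i-\E[Y_i|g]),\qquad T_j^h=\frac1{\sqrt s}\sum_ih_j(\ip{\hat z_j}{\xi_i}),\qquad T^Q=\sqrt s\,c\circ\bar Q.
\]
Define the covariance matrices
\[
\Sigma^\circ=\E\cov(Y_1|g),\quad \Sigma^h=\cov\big((h_j(\ip{\hat z_j}{\xi_1}))_{j\le p}\big),\quad \Sigma^Q=\cov(T^Q),\quad \Sigma_0^Q=\cov(c\circ Q_1).
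\]
Only $\Sigma^Q$ involves the dependence between features. All diagonal entries are at most $e^{2L}$, and orthogonality of Hermite degrees gives
\begin{equation}\label{eq:covs}
\cov(Y_1-c\circ Q_1)=\Sigma^\circ+\Sigma^h,\qquad \cov(Y_1)=\Sigma^\circ+\Sigma^h+\Sigma_0^Q.
\end{equation}
As in \citet{YEL}, the phase supplies a lower bound on variances. Given $W_i$, the last term of \eqref{eq:Y} has variance $1/2$, and so $1/2\le\var(Y_{ij}|g)\le4$.

\begin{lemma}\label{lem:seed}
We have $\dL(T^h+T^Q,\N(0,\Sigma^h+\Sigma^Q))\lesssim s^{-1/2}+\gamma_4$ and $\dL(T^Q,\N(0,\Sigma^Q))\lesssim s^{-1/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: embedding.} Write $g=B_1$ for a Brownian motion $B$ in $\R^m$. For $t\in(0,1)$, let $\tau=1-t$, $v_{ij}=A_i^\top\hat z_j$ and $X_{ij}=\ip{v_{ij}}{B_t}$. Note that $\sum_iv_{ij}v_{ij}^\top\preceq\Lambda I$. Suppressing $t$ in the notation, put
\[
b_j(y)=\frac d{dy}\E h_j(y+\sqrt\tau\zeta)=-\E\big[\nu_j\lambda_je^{-\tau\lambda_j^2/2}\sin(\lambda_jy)\big]-2c_jy,
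\qquad w_j=1+\E\big[\lambda_je^{-\tau\lambda_j^2/2}\big].
\]
Whatever the law of $\lambda_j$,
\begin{equation}\label{eq:w}
|b_j(y)|\le w_j(1+|y|),\qquad w_j\le2\tau^{-1/2},\qquad \int_0^1w_j\tau^{-1/2}\,dt\le2+\sqrt{2\pi}.
\end{equation}
Conditioning on $B_t$ preserves Hermite degree, and differentiation lowers it by one. Thus $b_j(X_{ij})$ is orthogonal to polynomials in $X_{ij}$ of degree less than $3$.

By It\^o's formula, $T_j^h+T_j^Q=\int_0^1\ip{H_j}{dB_t}$, where
\[
H_j=s^{-1/2}\sum_ib_j(X_{ij})v_{ij}+D_jB_t,\qquad D_j=2c_js^{-1/2}\sum_iv_{ij}v_{ij}^\top,\qquad \|D_j\|_{\rm op}\le\Lambda s^{-1/2}.
\]
We apply Lemma~\ref{lem:mart} with $\hat\Gamma_{jl}=\ip{H_j}{H_l}$ and
\[
\Gamma_{jl}=\E\Gamma^\circ_{jl}+t\tr(D_jD_l),\qquad \Gamma^\circ_{jl}=\frac1s\sum_ib_j(X_{ij})b_l(X_{il})\ip{\hat z_j}{\hat z_l}.
\]
The It\^o isometry, applied separately to $h_j(\ip{\hat z_j}{\xi_1})$ and to $T^Q$, shows that $\int_0^1\Gamma\,dt=\Sigma^h+\Sigma^Q$. With $O=\hat\Gamma-\Gamma^\circ$, we have
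\begin{equation}\label{eq:three}
\hat\Gamma-\Gamma=(\Gamma^\circ-\E\Gamma^\circ)+(\E\hat\Gamma-\Gamma)+(O-\E O).
\end{equation}

\emph{Step 2: sparse test vectors.} Fix $t$, an index $j$ with $z_j\ne0$ (the other rows vanish), and a sparse $a$ with $a^\top\Sigma_ta\le1$. Set
\[
\varphi_i=\sum_la_lb_l(X_{il})\hat z_l\in E,\qquad D=\sum_la_lD_l,\qquad H=\sum_la_lH_l=s^{-1/2}\sum_iA_i^\top\varphi_i+DB_t.
\]
The vector $\varphi_i$ is a function of $\Pj_EA_iB_t$, and it is a martingale in $t$. So $a^\top\Gamma a=\E|\varphi_1|^2+t\|D\|_F^2$ is nondecreasing in $t$, which implies $\tau a^\top\Gamma a\le a^\top\Sigma_ta\le1$. Moreover, $|a|\le\sqrt s$. Together with \eqref{eq:w}, this gives
\begin{equation}\label{eq:phi}
\|\varphi_1\|_2\le\tau^{-1/2},\qquad \sqrt t\,\|D\|_F\le\tau^{-1/2},\qquad \|\varphi_1\|_{q'}\lesssim\sqrt{s/\tau}.
\end{equation}
Lemma~\ref{lem:avg} is available at time $t$, because $B_t$ has the law of $\sqrt t\,g$. Applying it with $\chi_i=\sqrt{\tau/s}\,|\varphi_i|$ and $\psi_i=\sqrt\tau\,|\varphi_i|$, and using $\|DB_t\|_q\le C\sqrt{qt}\,\|D\|_F$, we find
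\begin{equation}\label{eq:Xi}
\|\Xi\|_q\lesssim\tau^{-1/2},\qquad\text{where }\ \Xi^2=\tau^{-1}+|DB_t|^2+\frac1s\sum_i|\varphi_i|^2.
\end{equation}
The definition of $\Lambda$ also gives $|H|\lesssim\Xi$.

\emph{Step 3: the first two terms of \eqref{eq:three}.} Lemma~\ref{lem:avg}, with $\chi_i=b_j(X_{ij})/w_j$ and $\psi_i=\sqrt\tau\ip{\hat z_j}{\varphi_i}$, gives
\begin{equation}\label{eq:t1}
\big\|((\Gamma^\circ-\E\Gamma^\circ)a)_j\big\|_q\lesssim s^{-1/2}w_j\tau^{-1/2}.
\end{equation}
Let $\pi_{ii'}=\Pj_EA_{i'}v_{ij}$. The correlation between $X_{ij}$ and $\Pj_EA_{i'}B_t$, in the sense of (F4), is $|\pi_{ii'}|\le\rho_{ii'}(E)$. The cross terms between $b_j(X_{ij})$ and $D_lB_t$ have mean zero. So (F4), with $b=3$, gives
\begin{equation}\label{eq:t2}
\big|((\E\hat\Gamma-\Gamma)a)_j\big|=\Big|\frac1s\sum_{i\ne i'}\E\big[b_j(X_{ij})\ip{\pi_{ii'}}{\varphi_{i'}}\big]\Big|\le2\gamma_4w_j\tau^{-1/2}.
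\end{equation}

\emph{Step 4: the last term of \eqref{eq:three}.} As a function of $B_t$, the entry $O_{jl}$ is smooth with derivatives of polynomial growth. Its gradient is $G_{jl}+G_{lj}$, where
\[
G_{jl}=D_jH_l+s^{-1/2}\sum_ib_j'(X_{ij})\Big(\ip{v_{ij}}{H_l}-s^{-1/2}b_l(X_{il})\ip{\hat z_j}{\hat z_l}\Big)v_{ij}.
\]
Let $\E_\sigma$ and $\cov_\sigma$ be conditional on $B$ up to time $\sigma<t$. By the Clark--Ocone formula, $O-\E O=\mathcal I+\mathcal I^\top$, with $\mathcal I_{jl}=\int_0^t\ip{\E_\sigma G_{jl}}{dB_\sigma}$. We have
\begin{equation}\label{eq:G}
\sum_la_lG_{jl}=D_jH+s^{-1/2}\sum_ib_j'(X_{ij})\,\Theta_i\,v_{ij},
\end{equation}
where
\[
\Theta_i=\ip{v_{ij}}H-s^{-1/2}\ip{\hat z_j}{\varphi_i}
=\ip{v_{ij}}{DB_t}+s^{-1/2}\sum_{i'\ne i}\ip{\pi_{ii'}}{\varphi_{i'}}.
\]
The first expression shows that $\sum_i\Theta_i^2\lesssim\Xi^2$.

Put $u=t-\sigma$ and $\tilde b(y)=\E b_j'(y+\sqrt{u/2}\,\zeta)$. Direct calculation, followed by Minkowski's integral inequality, gives
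\begin{equation}\label{eq:kappa}
\sup_y|\tilde b(y)|\le\kappa(u):=1+\E\big[\lambda_j^2e^{-(\tau+u/2)\lambda_j^2/2}\big],\qquad \Big(\int_0^1\kappa(u)^2du\Big)^{1/2}\le\sqrt2\,w_j.
\end{equation}
We claim that the vector $(\E_\sigma[b_j'(X_{ij})\Theta_i])_{i\le s}$ has Euclidean norm $\lesssim\kappa(u)(\E_\sigma\Xi^2)^{1/2}$. Split it into a product of conditional means and two conditional covariances.

(i) Since $|\E_\sigma b_j'(X_{ij})|\le\kappa(u)$ and $\sum_i(\E_\sigma\Theta_i)^2\lesssim\E_\sigma\Xi^2$, the product of means obeys the claimed bound.

(ii) Gaussian integration by parts gives
\[
\cov_\sigma\big(b_j'(X_{ij}),\ip{v_{ij}}{DB_t}\big)=u\ip{v_{ij}}{Dv_{ij}}\,\E_\sigma b_j''(X_{ij}),
\]
and also $|\E_\sigma b_j''(X_{ij})|\le\sup_y|\E\tilde b'(y+\sqrt{u/2}\,\zeta)|\le\sqrt{2/u}\,\kappa(u)$. We have $\sum_i\ip{v_{ij}}{Dv_{ij}}^2\le\Lambda\|D\|_F^2$ and $u\le t$. By \eqref{eq:phi}, these covariances form a vector of norm at most $\sqrt{2\Lambda}\,\kappa(u)\tau^{-1/2}$.

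(iii) Fix $i'\ne i$. The increment of $X_{ij}$ over $[\sigma,t]$ is $\ip{\pi_{ii'}}{\Pj_EA_{i'}(B_t-B_\sigma)}$ plus an $\N(0,u(1-|\pi_{ii'}|^2))$ variable that is independent of $\Pj_EA_{i'}(B_t-B_\sigma)$. By \eqref{eq:red}, we can split an independent $\N(0,u/2)$ summand from this variable and integrate it out. This replaces $b_j'$ by $\tilde b$, and the remaining increment has correlation $\sqrt2|\pi_{ii'}|$ with $\Pj_EA_{i'}(B_t-B_\sigma)$. Then (F4), with $b=1$, gives
\[
\big|\cov_\sigma\big(b_j'(X_{ij}),\ip{\pi_{ii'}}{\varphi_{i'}}\big)\big|\le\sqrt2\,\kappa(u)\,\rho_{ii'}(E)^2\,(\E_\sigma|\varphi_{i'}|^2)^{1/2}.
\]
The symmetric matrix $(\rho_{ii'}(E)^21\{i\ne i'\})$ has operator norm at most $\gamma_2\lesssim1$. After summing over $i'$ and multiplying by $s^{-1/2}$, we obtain a vector of norm $\lesssim\kappa(u)(\E_\sigma\Xi^2)^{1/2}$. This proves the claim.

The claim and \eqref{eq:G} imply $|\E_\sigma\sum_la_lG_{jl}|\lesssim s^{-1/2}\kappa(u)(\E_\sigma\Xi^2)^{1/2}$. By the Burkholder--Davis--Gundy inequality, \eqref{eq:Xi} and \eqref{eq:kappa},
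\begin{equation}\label{eq:t3}
\|(\mathcal Ia)_j\|_q\le Cq\Big(\int_0^t\Big\|\E_\sigma\sum_la_lG_{jl}\Big\|_q^2\,d\sigma\Big)^{1/2}\lesssim s^{-1/2}w_j\tau^{-1/2}.
\end{equation}

\emph{Step 5: conclusion.} Take $\Delta_t=\frac12(\Gamma^\circ-\E\Gamma^\circ)+\frac12(\E\hat\Gamma-\Gamma)+\mathcal I$. By \eqref{eq:t1}, \eqref{eq:t2}, \eqref{eq:t3} and \eqref{eq:net}, Lemma~\ref{lem:mart} applies with $\beta_j(t)\lesssim(s^{-1/2}+\gamma_4)w_j\tau^{-1/2}$. The integral bound in \eqref{eq:w} now proves the first assertion. For the second, repeat the proof with every $b_j$ replaced by $0$, in which case \eqref{eq:t2} vanishes.
\end{proof}

\begin{lemma}\label{lem:clt}
With $\Sigma=\Sigma^\circ+\Sigma^h+\Sigma^Q$, we have $\dL(T,\N(0,\Sigma))\lesssim s^{-1/2}+\gamma_4$.
\end{lemma}

\begin{proof}
Let $\mathsf C_i=\cov(Y_i|g)$ and $\bar{\mathsf C}=\frac1s\sum_i\mathsf C_i$. Given $g$, the vector $T^\circ$ is a sum of independent centered vectors with entries bounded by $3s^{-1/2}$. By (F1), its conditional law is within $\dL$-distance $\lesssim s^{-1/2}$ of $\N(0,\bar{\mathsf C})$.

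Fix $j$ and a sparse $a$ with $a^\top(\Sigma^\circ+I/s)a\le1$. By Cauchy--Schwarz, $(\mathsf C_ia)_j=\chi_i\psi_i$, with $\psi_i=(a^\top\mathsf C_ia)^{1/2}$ and $|\chi_i|\le2$. Both are functions of $\Pj_E\xi_i$, and we have $\|\psi_1\|_2\le1$ and $\psi_1\le2\sum_l|a_l|\lesssim\sqrt s$. Lemma~\ref{lem:avg} and \eqref{eq:net} show that $\max_j[(\bar{\mathsf C}-\Sigma^\circ)_j]_{\Sigma^\circ+I/s}\lesssim s^{-1/2}$ with high probability. On this event, \eqref{eq:comp} lets us replace $\bar{\mathsf C}$ by $\Sigma^\circ$.

Since $T^h+T^Q$ is a function of $g$, averaging over $g$ gives $\dL(T,G^\circ+T^h+T^Q)\lesssim s^{-1/2}$, where $G^\circ\sim\N(0,\Sigma^\circ)$ is independent of $g$. Now apply Lemma~\ref{lem:seed}.
\end{proof}

\subsection{Bootstrap approximation}

Let $T^\star\in\R^p$ list $\sqrt s$ times the entries of the matrix defining $\ve_1^\star$, together with their negatives. Write $\dL^\star$ for the distance computed conditionally on $g$ and $(V_i,R_i,U_i)_{i\le s}$.

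\begin{lemma}\label{lem:boot}
With high probability, $\dL^\star(T^\star,\N(0,\Sigma))\lesssim s^{-1/2}$ for the corrected bootstrap, and $\dL^\star(T^\star,\N(0,\cov Y_1))\lesssim s^{-1/2}$ for the plain bootstrap.
\end{lemma}

\begin{proof}
Let $J_i=Y_i-\E Y_1-c\circ Q_i$ in the corrected case, and $J_i=Y_i-\E Y_1$ in the plain case. Let $\bar J$ and $\bar J^\star$ be the original and resampled averages. Put $\Omega=\cov J_1$ and $\hat\Omega=\frac1s\sum_iJ_iJ_i^\top-\bar J\bar J^\top$. With high probability, all $|J_{ij}|$ and $|Q_{ij}|$ are $\lesssim1$.

For sparse $a$ with $a^\top(\Omega+I/s)a\le1$, apply Lemma~\ref{lem:avg} with $\psi_i=\ip a{J_i}$, first with $\chi_i=J_{ij}$ and then with $\chi_i=1$. By \eqref{eq:net}, with high probability,
\[
\max_j[(\hat\Omega-\Omega)_j]_{\Omega+I/s}\lesssim s^{-1/2}.
\]
As $1/2\le\Omega_{jj}\le4$, this implies $\hat\Omega_{jj}\ge1/4$ for all $j$, unless the asserted bounds are trivial. Then (F1) and \eqref{eq:comp} give $\dL^\star(\sqrt s(\bar J^\star-\bar J),\N(0,\Omega))\lesssim s^{-1/2}$. This settles the plain case.

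In the corrected case,
\[
T^\star=\sqrt s(\bar J^\star-\bar J)+\sqrt s\,c\circ\bar Q'+(\hat c-c)\circ\sqrt s\big(\bar Q'-(\bar Q^\star-\bar Q)\big).
\]
The second term is a copy of $T^Q$ that is independent of the first. By Lemma~\ref{lem:seed} and \eqref{eq:covs}, the sum of these two terms is within $\dL^\star$-distance $\lesssim s^{-1/2}$ of $\N(0,\Sigma)$. Lemma~\ref{lem:avg} gives $\|\hat c-c\|_\infty\lesssim s^{-1/2}$ and $\|\bar Q'\|_\infty\lesssim s^{-1/2}$ with high probability. On the event that all $|Q_{ij}|\lesssim1$, Hoeffding's inequality gives $\|\bar Q^\star-\bar Q\|_\infty\lesssim s^{-1/2}$ with high conditional probability. So the third term changes $\dL^\star$ by $\lesssim s^{-1/2}$.
\end{proof}

\textbf{Concluding the proof of Theorem~\ref{thm:main}.} If $a$ is sparse and $a^\top\Sigma_0^Qa\le1$, then (F4), with $b=2$, gives
\[
\big|((\Sigma^Q-\Sigma_0^Q)a)_j\big|=\Big|\frac1s\sum_{i\ne i'}\E\big[c_jQ_{ij}\ip a{c\circ Q_{i'}}\big]\Big|\le\gamma_2.
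\]
By \eqref{eq:comp} and \eqref{eq:covs}, it follows that $\dL(\N(0,\cov Y_1),\N(0,\Sigma))\lesssim s^{-1/2}+\gamma_2$.

Let $\gamma=\gamma_2$ in case (a), and $\gamma=\gamma_4$ in case (b). Let $F$ be the distribution function of the largest coordinate of $\N(0,\Sigma)$, which is continuous. Let $F_s$ be that of $S=\max_jT_j$, and let $\tilde F_s$ be the conditional distribution function of $\sqrt s\,\ve_1^\star$. By Lemmas~\ref{lem:clt} and~\ref{lem:boot} and (F2), there is an $\epsilon\lesssim s^{-1/2}+\gamma$ such that $\sup|F_s-F|\le\epsilon$, and such that the event $\{\sup|\tilde F_s-F|\le\epsilon\}$ has probability at least $1-\epsilon$.

We handle the finite number of iterations in the manner of \citet{Hall}. Let $N_\alpha=\lceil(1-\alpha)N\rceil$. We may write $\sqrt s\,\tve=\tilde F_s^{-1}(\mathsf U)$, where $\mathsf U$ is the $N_\alpha$th smallest of $N$ independent uniform variables on $(0,1)$, independent of $g$ and $(V_i,R_i,U_i)_{i\le s}$. On the event above, continuity of $F$ gives $|F(\sqrt s\,\tve)-\mathsf U|\le\epsilon$, so that
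\[
F(S)<\mathsf U-\epsilon\ \Longrightarrow\ S\le\sqrt s\,\tve\ \Longrightarrow\ F(S)\le\mathsf U+\epsilon.
\]
The law of $F(S)$ is within Kolmogorov distance $\epsilon$ of the uniform law. Hence the coverage probability is within $3\epsilon$ of $\E\mathsf U=N_\alpha/(N+1)$, which differs from $1-\alpha$ by at most $1/(N+1)$.\qed

\section{Proof of Corollary~\ref{cor:fast}}\label{app:fast}

Choose an orthonormal basis for each $E\in\mathcal E$. There are at most $e^{CL^4}$ basis vectors in total. Let $M=C'\log(3nsd)^2$, with $C'$ a large absolute constant. Each bound below fails with probability at most $6e^{-M^2/18}$, by Hoeffding's inequality. So with probability at least $1-1/s$, they hold for all blocks, indices and basis vectors $x,x'$ simultaneously.

Within a block, the unit vectors $y=d^{-1/2}\mathsf H\mathsf D_0x$ and $y'=d^{-1/2}\mathsf H\mathsf D_0x'$ have each coordinate bounded by $M/\sqrt d$. Condition on such a $\mathsf D_0$.

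\textbf{Fastfood.} Here $A_i^\top x=\diag(\mathsf H_{i\cdot})\Pi y$. Over a full block,
\begin{equation}\label{eq:ff}
\sum_iA_i^\top xx^\top A_i=d\diag(\Pi y\circ\Pi y)\preceq M^2I.
\end{equation}
For $i\ne i'$, the product of rows $i$ and $i'$ of $\mathsf H$ has equally many entries of each sign. So $\ip{A_i^\top x}{A_{i'}^\top x'}$ is the sum of the numbers $y_ty_t'$ with uniformly random balanced signs. Hoeffding's inequality for sampling without replacement bounds its absolute value by $M^3/\sqrt d$.

\textbf{Circulant and Toeplitz.} Here the vectors $A_i^\top x$ are distinct cyclic shifts of $\mathsf D_1y$, padded with $d$ zeros in the Toeplitz case. The sum of the outer products of all shifts is a circulant matrix. Its eigenvalues are the squared moduli of the Fourier sums of $\mathsf D_1y$, and each is at most $M^2$.

For $i\ne i'$, the inner product $\ip{A_i^\top x}{A_{i'}^\top x'}$ is a sum of at most $d$ terms. Each is a product of two distinct random signs and a coefficient of size at most $M^2/d$, and each sign occurs in at most two terms. Following \citet{CS}, split the terms into three classes within which no sign is repeated. Each class is a sum of independent centered terms, and is bounded by $M^3/(3\sqrt d)$.

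\textbf{Conclusion.} Different blocks use disjoint coordinates of the seed. Summing over a basis of $E$ gives $\Lambda\le L^3M^2$. It also gives $\rho_{ii'}(E)\le L^3M^3/\sqrt d$ for $i\ne i'$ in the same block, while $\rho_{ii'}(E)=0$ across blocks. Thus $\gamma_b\le\min(s,d)(L^3M^3/\sqrt d)^b$. The corollary follows by applying Theorem~\ref{thm:main} conditionally on the signs and permutations.\qed

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

Put $t_n=2\sqrt{\log n}$. If $\sqrt s\,\tve>t_n$, then more than $\alpha N$ of the variables $\sqrt s\,\ve_j^\star$ exceed $t_n$. By Markov's inequality, for every $N$, the coverage probability is at most
\begin{equation}\label{eq:fail}
\P\big(\sqrt s\,\|\tK-\K\|_\infty\le t_n\big)+\alpha^{-1}\P\big(\sqrt s\,\ve_1^\star>t_n\big).
\end{equation}
Let $x_1,\dots,x_n$ be a uniformly random orthonormal frame, independent of everything else. It suffices to show that the average of \eqref{eq:fail} over the frame tends to $0$ when first $d\to\infty$ and then $n\to\infty$. For fixed $n$, Appendix~\ref{app:fast} shows that the errors in Lemmas~\ref{lem:clt} and~\ref{lem:boot} tend to $0$ in probability as $s=d\to\infty$. So we only need to examine the two Gaussian limits. Below, all indices carry the sign $+$.

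Write $k_0(z)=e^{-|z|^2/2}$. By \eqref{eq:Y}, two entries of $Y_1$ whose pairs have differences $z,z'$ and sums $y,y'$ have covariance
\[
\tfrac12k_0(z-z')+\tfrac12k_0(z+z')-k_0(z)k_0(z')+\tfrac12k_0(y-y').
\]
Diagonal entries have variance $1/2$. For off-diagonal pairs that share two, one or no points, the covariances are respectively
\[
1-e^{-2}+\tfrac12e^{-4}<0.88,\qquad e^{-1}-e^{-2}+\tfrac12e^{-3},\qquad \tfrac12e^{-2}.
\]
By Lemma~\ref{lem:boot} and a union bound, the second probability in \eqref{eq:fail} has a limit of at most $2n^{2-2/0.88}$ as $d\to\infty$. This tends to $0$ with $n$.

For the first probability, we have $\Sigma=\cov(Y_1)+\Sigma^Q-\Sigma_0^Q$. At off-diagonal pairs, $c_j=-e^{-1}$ and $(\Sigma_0^Q)_{jl}=2e^{-2}\ip{\hat z_j}{\hat z_l}^2$. With $\mathsf O=d^{-1/2}\Pi\mathsf H\mathsf D_0$, the identity in \eqref{eq:ff} gives
\[
\Sigma^Q_{jl}=2e^{-2}\,d\sum_{t=1}^d(\mathsf O\hat z_j)_t^2(\mathsf O\hat z_l)_t^2\ \longrightarrow\ 2e^{-2}\big(1+2\ip{\hat z_j}{\hat z_l}^2\big)
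\]
in probability. Indeed, the rotated frame has the law of $\mathsf G(\mathsf G^\top\mathsf G)^{-1/2}$ for a $d\times n$ standard Gaussian matrix $\mathsf G$, so the law of large numbers applies.

In the three cases, $\ip{\hat z_j}{\hat z_l}^2$ equals $1$, $1/4$ and $0$. The corresponding entries of $\Sigma$ therefore converge to $1.4151\ldots$, $0.5957\ldots$ and $0.3383\ldots$. Hence the off-diagonal entries of $\sqrt s(\tK-\K)$ converge in distribution to
\[
G_{uv}=\sigma_0\zeta_0+\sigma_1(\zeta_u+\zeta_v)+\sigma_2\zeta_{uv},\qquad 1\le u<v\le n,
\]
where the $\zeta$'s are independent standard Gaussian variables, $\sigma_0^2<1$, $\sigma_1^2>1/4$ and $\sigma_2^2>1/2$.

As $n\to\infty$, the $\lceil\sqrt n\rceil$ largest of $\zeta_1,\dots,\zeta_n$ all exceed $(1-o_{\P}(1))\sqrt{\log n}$. Among the roughly $n/2$ pairs of these indices, the largest $\zeta_{uv}$ is $(1+o_{\P}(1))\sqrt{2\log n}$. Thus
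\[
\max_{u<v}G_{uv}\ge\big(2\sigma_1+\sqrt2\,\sigma_2-o_{\P}(1)\big)\sqrt{\log n}.
\]
Since $2\sigma_1+\sqrt2\,\sigma_2>2$, the first probability in \eqref{eq:fail} also tends to $0$.\qed

\end{document}
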